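\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{Recursive Kernel Bayes' Rule\\ without Accumulation of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel Bayes' rule replaces the likelihood by kernel means, and its output can serve as the prior for the next observation. For a static parameter there is no mixing to remove earlier errors. We show that these errors are fatal for the original rule, even in coin tossing, and that they cease to accumulate once the covariance operators are centered and the update is kept positive. With fixed regularization, the expected total variation distance to the exact posterior is then controlled by the regression error of a single step, uniformly in the number of observations. The bound can be made arbitrarily small with any characteristic kernel on any observation space. It needs no range assumption and no smoothness in the observation, and it covers singular models, whose posteriors are not asymptotically Gaussian. For regular models we prove a Bernstein--von Mises theorem, which gives the exact loss of information and shows that credible sets are conservative. For analytic models, $n$ simulated pairs support $n$ updates up to a logarithmic factor, and no method can reach $n$.
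\end{abstract}

\section{Introduction}

Bayes' rule can be applied one observation at a time, with each posterior used as the next prior. The kernel Bayes' rule (KBR) of Fukumizu, Song and Gretton \cite{FSG} carries this feature over to models known only through samples. It maps the kernel mean of a prior to an estimate of the kernel mean of the posterior, by a regularized regression in a reproducing kernel Hilbert space (RKHS).

The existing theory does not explain what happens when the rule is repeated many times. The rates in \cite{FSG}, and those of Xu et al.\ \cite{Xu} for an importance weighted version, concern one update and rely on range assumptions for covariance operators. Kanagawa et al.\ \cite{Kanagawa} pass consistency from one time to the next, which covers a fixed horizon. Bounds for approximate filters that hold uniformly in time are usually derived from mixing of the hidden state \cite{LeGland,Cantelobre}. A static parameter does not mix. Indeed, Bayes' rule with a fixed approximate likelihood concentrates at a minimizer of the Kullback--Leibler divergence \cite{Berk}. This point is in general not the true parameter, and then the distance to the exact posterior tends to one, however good the approximation.

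In this paper we show that a centered form of KBR escapes this failure. Let $\pi_t$ be the exact posterior after $t$ i.i.d.\ observations, and $\hpi_t$ the result of $t$ kernel updates with regularization constant $\delta$. When the likelihood ratios and scores are bounded, our main result (Theorem \ref{thm:main}) reads
\begin{equation}\label{eq:intro}
 E\|\hpi_t-\pi_t\|_\TV\le C\bigl\{\eta(\delta)+\sqrt t\,\eps/\delta\bigr\}
 \qquad\text{for all }t\ge1 .
\end{equation}
Here $\eta(\delta)$ is the $L^2$ error of one regularized regression, and $\eps$ is the error in the kernel means supplied to the rule. The first term does not grow with $t$, and it tends to zero with $\delta$ for every characteristic kernel. The second involves only the estimation of moments, whose rate is unaffected by the dimension of the observation. The theorem also allows unbounded ratios, as in Gaussian models, and it does not require identifiability.

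The reason lies in an identity which \cite[Sec.~4.2]{FSG} proposes for cross-validation: the posterior, averaged over the predictive distribution, equals the prior. Centering makes this identity exact for every $\delta$, so that the regression error has mean zero under the current predictive distribution. If that distribution is within $i^{-1/2}$ of the truth at step $i$, the true mean of the error is $O(\eta\, i^{-1/2})$. The errors then sum to $O(\eta\sqrt t)$, and they act on a posterior of width $t^{-1/2}$. This presupposes that the approximate posterior contracts at the exact rate, so the two statements have to be proved together.

Several ingredients have precedents. Centered conditional embeddings are studied in \cite{Klebanov}, and kernel updates in innovation form in \cite{Gebhardt}. Projections of likelihood ratios go back to McLeish and Small \cite{McLeish}. A continuum of moment conditions yields efficient point estimates in regular models when the regularization vanishes \cite{Carrasco}. Lee, Choi and Chae \cite{Lee} prove an online Bernstein--von Mises theorem for variational updates, which use the likelihood, and Frazier et al.\ \cite{Frazier} study the accuracy of batch posteriors learned from simulations. To our knowledge, \eq{eq:intro} is the first guarantee for a likelihood-free recursion with a static parameter in which the approximation error stays bounded over all sample sizes.

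Section \ref{sec:prelim} fixes the notation and assumptions. Section \ref{sec:rule} defines the recursion and states the main theorem. Section \ref{sec:appl} treats regular and singular models, the limit distribution, and inference from simulations. The proofs are collected in Section \ref{sec:proof}.

\section{Preliminaries: kernel means and likelihood ratios}
\label{sec:prelim}

Hilbert spaces are separable and maps are measurable. Let $\{P_x\mid x\in\cX\}$ be a family of probabilities on a measurable space $\cY$, and $\Pi$ a prior on $\cX$. The observations $Y_1,Y_2,\ldots$ are i.i.d.\ with law $P_*=P_{x_*}$, and $\pi_t$ is the exact posterior given the first $t$ of them. We write $E_*$ for the integral with respect to $P_*$, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$.

Let $k$ be a positive definite kernel on $\cY$ with $k(y,y)\le1$, RKHS $\cH$, and feature map $\phi(y)=k(\cdot,y)$. It is characteristic if and only if $\cH+\R$ is dense in $L^2(P)$ for every probability $P$ \cite{FBJ}. The rule sees the model only through
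\[
 \mu(x)=\int\phi\,dP_x,\qquad \Gamma(x)=\int\phi\otimes\phi\,dP_x .
\]
For a probability $\pi$ on $\cX$, the predictive distribution $Q_\pi=\int P_x\,d\pi(x)$ has kernel mean and centered covariance
\begin{equation}\label{eq:moments}
 m_\pi=\int\mu\,d\pi,\qquad \Sigma_\pi=\int\Gamma\,d\pi-m_\pi\otimes m_\pi .
\end{equation}
We use the regularized inverse $g(\lambda)=\lambda/(\lambda^2+\delta)$ of \cite{FSG}, with $0<\delta\le1$. Let $L_0^2(Q_\pi)$ be the space of centered square integrable functions, and define $\Phi_\pi:\cH\to L^2_0(Q_\pi)$ by $\Phi_\pi f=f-\int f\,dQ_\pi$. Then $\Sigma_\pi=\Phi_\pi^*\Phi_\pi$. With $T_\pi=\Phi_\pi\Phi_\pi^*$, the regression operator is
\[
 S_\pi=\Phi_\pi\, g(\Sigma_\pi)\Phi_\pi^*=T_\pi^2(T_\pi^2+\delta I)^{-1},\qquad 0\le S_\pi\le I .
\]
It acts coordinatewise on functions with values in a Hilbert space.

Assume $P_x\ll P_*$, and put $h_x=dP_x/dP_*-1$ and $\chi(x)=\|h_x\|_{L^2(P_*)}$.

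\medskip\noindent
{\bf Assumption (A)} There are a constant $M\ge1$ and a function $w:\cY\to[1,\infty)$, with finite moments of all orders under $P_*$, such that the following hold.
\begin{description}
\item[(A1)] $1/w\le1+h_x\le w$ for all $x$.
\item[(A2)] There are a Hilbert space $(\cG,|\cdot|)$ and maps $\theta:\cX\to\cG$, $\psi:\cY\to\cG$ with
\[
 h_x(y)=\la\theta(x),\psi(y)\ra,\qquad|\psi(y)|\le w(y),\qquad|\theta(x)|\le M\chi(x).
\]
\item[(A3)] $\Pi(\chi\le\lambda r)\le M\lambda^M\,\Pi(\chi\le r)$ for all $\lambda\ge1$ and $r>0$.
\end{description}
A $P_*$-null set of $y$ may be discarded. The assumption does not involve the kernel, and $\theta,\psi$ are used only in the analysis. Proposition \ref{prop:models} derives (A2) and (A3) from smoothness in the parameter alone.

Since $E_*h_x=0$, we may subtract $E_*\psi$ from $\psi$, rescale, and enlarge $M$. We thus assume $E_*\psi=0$. Put
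\[
 \theta_\pi=\int\theta\,d\pi,\qquad h_\pi=\la\theta_\pi,\psi\ra,\qquad\psi_\pi=\psi/(1+h_\pi).
\]
Then $dQ_\pi/dP_*=1+h_\pi$ and $\int\psi_\pi\,dQ_\pi=0$. Bayes' rule multiplies $\pi$ by
\begin{equation}\label{eq:exact}
 \frac{dP_x}{dQ_\pi}(y)=1+\la\theta(x)-\theta_\pi,\psi_\pi(y)\ra .
\end{equation}
The regression error of one step is defined by
\[
 e_\pi=S_\pi\psi_\pi-\psi_\pi,\qquad
 \eta(\delta)^2=\sup_\pi\int|e_\pi|^2\,dQ_\pi .
\]

\begin{prop}\label{prop:eta}
If (A) holds and $k$ is characteristic, then $\eta(\delta)\to0$ as $\delta\to0$.
\end{prop}

\section{Recursive kernel Bayes' rule}
\label{sec:rule}

\subsection{The recursion}

With exact moments, the posterior kernel mean of \cite{FSG} is the kernel mean of the measure
\begin{equation}\label{eq:uncentered}
 \Bigl\la\mu(x),\,g\Bigl(\int\Gamma\,d\pi\Bigr)\phi(y)\Bigr\ra\,\pi(dx).
\end{equation}
This uncentered update cannot be repeated indefinitely.

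\begin{prop}\label{prop:fail}
Let $P_x$ be Bernoulli with mean $x\in[1/4,3/4]$, let $\Pi$ be uniform, and let $x_*=1/2$. Take the characteristic kernel with $k(0,0)=1$ and $k(0,1)=k(1,1)=1/2$. For every sufficiently small $\delta>0$, the update (\ref{eq:uncentered}) is positive, and its iterates, normalized at each step, converge almost surely to a point mass at some $x_\delta\ne1/2$. Their total variation distance to $\pi_t$ therefore tends to one.
\end{prop}

We center the features and the covariances. The factor multiplying $\pi$ becomes $1+u_\pi(x,y)$, where
\begin{equation}\label{eq:u}
 u_\pi(x,y)=\bigl\la\mu(x)-m_\pi,\;g(\Sigma_\pi)(\phi(y)-m_\pi)\bigr\ra .
\end{equation}
Since $\mu(x)-m_\pi=\Phi_\pi^*(dP_x/dQ_\pi-1)$, \eq{eq:exact} gives
\begin{equation}\label{eq:ue}
 u_\pi(x,y)=\la\theta(x)-\theta_\pi,\;\psi_\pi(y)+e_\pi(y)\ra,
 \qquad\int e_\pi\,dQ_\pi=0 .
\end{equation}
In particular, $(1+u_\pi(x,y))\pi(dx)$ averages to $\pi$ when $y$ has law $Q_\pi$.

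In practice $\mu$ and $\Gamma$ are replaced by estimates $\wh\mu$ and $\wh\Gamma$. We require $\wh\Gamma(x)$ to be self-adjoint, but not positive. The estimates are regarded as fixed, and their error is
\[
 \eps=\sup_x\max\bigl\{\|\wh\mu(x)-\mu(x)\|,\ \|\wh\Gamma(x)-\Gamma(x)\|\bigr\}.
\]
Let $\wh u_\pi$ be given by Eqs.~(\ref{eq:moments}) and (\ref{eq:u}) with these estimates. For a floor $0<c\le1/4$, the {\em recursive KBR} is the sequence of probabilities
\begin{equation}\label{eq:rec}
 \hpi_0=\Pi,\qquad
 \hpi_t(dx)\propto\max\bigl\{1+\wh u_{\hpi_{t-1}}(x,Y_t),\,c\bigr\}\,\hpi_{t-1}(dx).
\end{equation}

Suppose that $\wh\mu(x)=\sum_j\gamma_j(x)\phi(Y'_j)$ and $\wh\Gamma(x)=\sum_j\gamma_j(x)\phi(Y'_j)\otimes\phi(Y'_j)$ come from a regression on training pairs $(X_j,Y'_j)_{j=1}^n$. Let $G_Y=(k(Y'_i,Y'_j))$, $\mathbf k(y)=(k(Y'_j,y))_j$, $\bar\gamma=\int\gamma\,d\pi$, and $\Lambda={\rm diag}(\bar\gamma)-\bar\gamma\bar\gamma^T$. The update then has the Gram matrix expression
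\[
 \wh u_\pi(x,y)=(\gamma(x)-\bar\gamma)^TG_Y\Lambda\bigl((G_Y\Lambda)^2+\delta I_n\bigr)^{-1}\bigl(\mathbf k(y)-G_Y\bar\gamma\bigr).
\]

\subsection{Consistency uniformly in time}

Put $\tau(c)=P_*\bigl(w^2>1/(2c)\bigr)^{1/2}$. This is $O(c^q)$ for every $q$, and it is zero for small $c$ if $w$ is bounded. Define
\[
 \sigma_t=c^{-2}\bigl\{\eta(\delta)+\sqrt t\,\eps/\delta\bigr\}+\tau(c).
\]

\begin{thm}\label{thm:main}
Assume (A). There are constants $C$ and $\sigma_*>0$, depending only on $M$ and the moments of $w$, such that for all $t\ge1$
\begin{equation}\label{eq:main}
 E\|\hpi_t-\pi_t\|_\TV\le C\sigma_t .
\end{equation}
If $\sigma_t\le\sigma_*$, then also
\begin{equation}\label{eq:contract}
 \Bigl\|\Bigl(\int\chi^2\,d\hpi_t\Bigr)^{1/2}\Bigr\|_{6/5}\le Ct^{-1/2}.
\end{equation}
\end{thm}

For exact kernel means, $\sigma_t$ does not depend on $t$. With Proposition \ref{prop:eta} this gives the following.

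\begin{cor}
If (A) holds, $k$ is characteristic, and $\eps=0$, then
\[
 \lim_{c\to0}\ \limsup_{\delta\to0}\ \sup_{t\ge1}\ E\|\hpi_t-\pi_t\|_\TV=0 .
\]
\end{cor}

The convergence is in total variation, so it covers the probabilities of all credible sets, including those of diameter $t^{-1/2}$. The distance between kernel means, for a fixed continuous kernel on $\cX$, would not detect errors at that scale.

\section{Bayesian inference with the recursive rule}
\label{sec:appl}

\subsection{Regular and singular models}

In this section $\cX=[0,1]^p$, the prior has a positive continuous density, and (A1) holds. The space $\cY$ remains arbitrary.
\begin{itemize}
\item The model is {\em regular} if $x\mapsto h_x(y)$ has $C^m$ norm at most $w(y)$ for an integer $m>1+p/2$, if $P_x\neq P_*$ for $x\ne x_*$, and if the score $\dot\ell=\nabla_xh_x|_{x=x_*}$ has a nonsingular information matrix $\cI=E_*[\dot\ell\dot\ell^T]$.
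\item The model is {\em analytic} if $x\mapsto h_x(y)$ extends holomorphically to a fixed complex neighborhood of $\cX$, on which its modulus is at most $w(y)$. Neither identifiability nor nonsingular information is required.
\end{itemize}

\begin{prop}\label{prop:models}
Regular models and analytic models satisfy (A).
\end{prop}

The analytic class contains Gaussian location mixtures with superfluous components. It also contains regression by a $\tanh$ network with bounded inputs and Gaussian noise of known variance, where an observation is an input--output pair. Such posteriors concentrate near a singular set and need not have a Gaussian limit \cite{Watanabe}.

\subsection{A Bernstein--von Mises theorem at fixed regularization}

For regular models the remaining error can be computed. Let $S_*$ be the regression operator for the predictive distribution $P_*$, and put
\[
 s=S_*\dot\ell,\qquad B=E_*[ss^T],\qquad R=E_*[(\dot\ell-s)(\dot\ell-s)^T].
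\]

\begin{thm}\label{thm:bvm}
Let the model be regular, $x_*$ an interior point, $k$ characteristic, and $\eps=0$. Fix $c$ and $\delta$ with $c^{-2}\eta(\delta)+\tau(c)\le\sigma_*$, and let $\wh x_t$ be the mean of $\hpi_t$. Then $0<B\le\cI-R$, and as $t\to\infty$:
\begin{enumerate}
\item[(i)] $\|\hpi_t-N(\wh x_t,(tB)^{-1})\|_\TV\to0$ in probability;
\item[(ii)] $\sqrt t(\wh x_t-x_*)$ converges in law to $N(0,(\cI-R)^{-1})$;
\item[(iii)] $\liminf E\|\hpi_t-\pi_t\|_\TV\ge c_0\min\{1,({\rm Tr}\,\cI^{-1}R)^{1/2}\}$, with a universal $c_0>0$.
\end{enumerate}
\end{thm}

The information lost is thus exactly the mean square error $R$ of the regression on the score. The reported covariance $B^{-1}$ is at least the actual covariance $(\cI-R)^{-1}$. By Anderson's inequality \cite{Anderson}, for every symmetric convex set $D$ the limiting coverage of $\wh x_t+D/\sqrt t$ is at least its limiting $\hpi_t$-probability. Part (iii) gives a lower bound that is linear in the regression error, as is the upper bound (\ref{eq:main}).

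\subsection{Bayesian computation without likelihood}

Suppose that the model is available only through $n$ independent pairs $(X_j,Y'_j)$, with $X_j$ uniform on $\cX$ and $Y'_j\sim P_{X_j}$. Each pair contains one simulated observation, and the same pairs are used for all updates. Theorem \ref{thm:main} accepts any estimator of the conditional kernel means; see \cite{Li} for rates of kernel ridge regression. For analytic models it suffices to take $\gamma_j(x)=K_m(x,X_j)/n$, where $K_m$ is the projection kernel in $L^2(\cX)$ onto polynomials of degree less than $m$ in each variable.

\begin{cor}\label{cor:sim}
Let the model be analytic, $k$ characteristic, and $m=\lceil C_1\log n\rceil$ with $C_1$ large enough. If $N_n=o(n/\log^{3p}n)$, there are sequences $c_n,\delta_n\to0$ for which
\[
 \max_{t\le N_n}E\|\hpi_t-\pi_t\|_\TV\to0 .
\]
No procedure based on the $n$ pairs and the observations has vanishing error at $t=n$ uniformly over the models $P_x=N(x+b,1)$, $0\le b\le1/4$, even with a uniform prior and $P_*=N(1/2,1)$.
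\end{cor}

The admissible horizon does not involve the dimension of $\cY$ or any smoothness in $y$. These affect how quickly $\eta(\delta)$ decreases, and hence the accuracy at a given $n$.

\subsection{Discussion of the scope}

The recursion differs from the empirical algorithm of \cite{FSG} in three ways. It is centered, it has a floor, and it reweights the prior itself, without moving the weights to the training points $X_j$. The prior may be a weighted grid: at time $t$, the proof uses (A3) only for radii of order $t^{-1/2}$ and larger. Our results concern i.i.d.\ data from a correctly specified model. Condition (A3) restricts the effective dimension and excludes typical nonparametric priors.

\section{Proofs}
\label{sec:proof}

Until the end of the proof of Theorem \ref{thm:main}, $C$ denotes constants that depend only on $M$ and the moments of $w$. We write
\[
 r=r(x)=|\theta(x)|,\qquad z=\sqrt t\,r,\qquad W=w^2,\qquad\kappa=\eps/\delta,\qquad\eta=\eta(\delta).
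\]
By (A1) and (A2), $r/M\le\chi\le Cr$, $r\le C$, and $\theta(x_*)=0$.

The first lemma bounds the accumulated error in terms of the accuracy of the past predictive distributions. Put
\[
 \rho_i=|\theta_{\hpi_{i-1}}|,\qquad b_t=t^{-1/2}\sum_{i=1}^t\|\rho_i\|_{6/5}.
\]

\begin{lma}\label{lma:acc}
Suppose $\sigma=\sigma_t\le1$. Then $\hpi_t\propto e^{\cE}\pi_t$ for a random function $\cE$ with
\[
 |\cE(x)|\le C\sigma(1+z)^2+U(1+z)^{5/4}+V(1+z)\qquad\text{for all }x,
\]
where $U,V\ge0$ do not depend on $x$, $\|U\|_{8/5}\le C\sigma$, and $\|V\|_{6/5}\le C\sigma(1+b_t)$.
\end{lma}

\begin{proof}
The hypothesis implies $\eta\le1$ and $\eps\le\kappa\le t^{-1/2}$. In Steps 1--3 we consider one update, conditionally on the past. Its prior is $\pi$, and we write $e=e_\pi$ and $\rho=|\theta_\pi|$.

{\em Step 1: moments of the regression error.}
Since $dQ_\pi/dP_*\ge1/w$, we have $E_*[|e|^2/w]\le\eta^2$. H\"older's inequality with $5/8=1/2+1/8$ gives $\|W|e|\|_{8/5}\le C\eta$. In the same way,
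\begin{equation}\label{eq:G}
 G:=c^{-2}W|e|+W^3\,1\{W>1/(2c)\}\quad\text{satisfies}\quad\|G\|_{8/5}\le C\sigma .
\end{equation}
Let $e'=e\,1\{h_\pi\ge-1/2\}$. We have $|h_\pi|\le\rho w$, so $1\{h_\pi<-1/2\}\le2\rho w$. The centering identity in \eq{eq:ue} says $E_*e=-E_*[h_\pi e]$. Hence
\begin{equation}\label{eq:eprime}
 |e-e'|\le2\rho W|e|,\qquad E_*|e'|^2\le2\eta^2,\qquad|E_*e'|\le C\rho\eta .
\end{equation}
The nondecreasing function $H(\lambda)=|e'|\min\{1,\lambda|e'|\}$, $\lambda\ge0$, satisfies
\begin{equation}\label{eq:H}
 E_*H(\lambda)\le2\lambda\eta^2,\qquad E_*H(\lambda)^2\le2\eta^2 .
\end{equation}

{\em Step 2: the estimated moments.}
Let $v=g(\Sigma_\pi)(\phi-m_\pi)$, and let $\wh v$ be its estimated version. We have $\|\wh\Sigma_\pi-\Sigma_\pi\|\le4\eps$ and $|g|\le1/(2\sqrt\delta)$. As $g(\lambda)={\rm Re}\,(\lambda+\sqrt{-\delta})^{-1}$, the resolvent identity gives $\|g(\wh\Sigma_\pi)-g(\Sigma_\pi)\|\le4\kappa$. Using also $\int v\,dQ_\pi=0$, we obtain
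\begin{equation}\label{eq:v}
 \|v\|\le\delta^{-1/2},\qquad\|\wh v-v\|\le9\kappa,\qquad\|E_*v\|\le C\rho\,\delta^{-1/2}.
\end{equation}
With $\Delta=\wh\mu-\mu$, the difference $\omega=\wh u_\pi-u_\pi$ equals
\[
 \omega(x)=\la\mu(x)-m_\pi,\wh v-v\ra+\Bigl\la\Delta(x)-\int\Delta\,d\pi,\ \wh v\Bigr\ra .
\]
Since $\|\mu(x)-\mu(x_*)\|\le\chi(x)\le Cr$, it follows that
\begin{equation}\label{eq:omega}
 |\omega(x)|\le C\kappa,\qquad
 \bigl|\omega(x)-\omega(x_*)-\la\Delta(x)-\Delta(x_*),v\ra\bigr|\le C\kappa(r+\kappa).
\end{equation}

{\em Step 3: one update.}
Put $a(x)=\la\theta(x)-\theta_\pi,\psi_\pi\ra$. The exact factor is $1+a(x)\ge1/W$. Let $F(b)=\log\max\{1+b,c\}$, a Lipschitz function with derivative $F'(b)=1\{1+b>c\}/(1+b)$. The error of this update, relative to its value at $x_*$, is
\[
 \iota(x)=F(\wh u_\pi(x))-F(\wh u_\pi(x_*))-\log\frac{1+a(x)}{1+a(x_*)} .
\]
For $\lambda\in[0,1]$, let $a_\lambda$ and $u_\lambda$ interpolate linearly between the values of $a$ and of $\wh u_\pi$ at $x_*$ and at $x$. Put $\alpha=\la\theta(x),\psi_\pi\ra$ and $\beta=\la\theta(x),e\ra+\omega(x)-\omega(x_*)$. The increments of $a$ and $\wh u_\pi$ are $\alpha$ and $\alpha+\beta$, so
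\begin{equation}\label{eq:iota}
 \iota(x)=\beta+\int_0^1\Bigl\{(F'(u_\lambda)-1)\beta+\Bigl(F'(u_\lambda)-\frac1{1+a_\lambda}\Bigr)\alpha\Bigr\}d\lambda .
\end{equation}
Here $|\alpha|\le rW$, $|\beta|\le r|e|+C\kappa$, $|a_\lambda|\le(r+\rho)W$, and $|u_\lambda-a_\lambda|\le(r+\rho)|e|+C\kappa$.

For real numbers $a,b$ with $1+a\ge2c$, checking the cases $1+b>c$ and $1+b\le c$ gives
\[
 |F'(b)-(1+a)^{-1}|\le c^{-2}\min\{1,|b-a|\}.
\]
This applies in particular to $a=0$. If instead $1/W\le1+a<2c$, then $W>1/(2c)$ and $|a|>1/2$, and the left side is at most $2W\le4W|a|$. The integral in \eq{eq:iota} is therefore bounded in modulus by
\[
 Cr(r+\rho)G+Cc^{-2}\bigl[r|e|\min\{1,(r+\rho)|e|\}+\kappa(r+\rho)(W+|e|)+\kappa^2\bigr].
\]
By \eq{eq:eprime}, replacing $e$ by $e'$ in $\la\theta(x),e\ra$ and in the term with the minimum costs at most $Cr\rho G$. With \eq{eq:omega} we arrive at
\begin{multline}\label{eq:step}
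 \bigl|\iota(x)-\la\theta(x),e'\ra-\la\Delta(x)-\Delta(x_*),v\ra\bigr|\\
 \le Cr(r+\rho)G+Cc^{-2}\bigl[rH(r)+rH(\rho)+\kappa(r+\rho)(W+|e|)+\kappa^2\bigr].
\end{multline}

{\em Step 4: summation.}
Attach the index $i$ to the quantities of the $i$th update, evaluated at $Y_i$, and let $\cE=\sum_{i\le t}\iota_i$. Then $\hpi_t\propto e^\cE\pi_t$. The variable $\rho_i$ is known before $Y_i$, and the moment bounds above hold conditionally on the past.

Split each of the sums $\sum e'_i$, $\sum v_i$ and $\sum H_i(\rho_i)$ into a martingale and the sum of the conditional means. By Eqs.~(\ref{eq:eprime})--(\ref{eq:v}), each of
\[
 t^{-1/2}\Bigl|\sum e'_i\Bigr|,\qquad\eps\Bigl\|\sum v_i\Bigr\|,\qquad c^{-2}t^{-1/2}\sum H_i(\rho_i)
\]
has $L^{6/5}$ norm at most $C\sigma(1+b_t)$. By Minkowski's inequality, so does each of
\[
 t^{-1/2}\sum\rho_iG_i,\qquad c^{-2}\kappa\sum(t^{-1/2}+\rho_i)(W_i+|e_i|),\qquad c^{-2}\kappa^2t .
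\]
Let $V$ be a large constant times the sum of these six quantities. Then $V(1+z)$ bounds all contributions from \eq{eq:step} other than $r^2\sum G_i$ and $c^{-2}r\sum H_i(r)$.

By \eq{eq:G}, $\sum G_i\le C\sigma t+|\cM|$, where $\cM$ is the martingale part. For martingale differences $D_i$ and $1\le q\le2$, one has $E|\sum D_i|^q\le2\sum E|D_i|^q$ \cite{vBE}. Thus $\|\cM\|_{8/5}\le C\sigma t^{5/8}$. As $r^2\le Cr^{5/4}=Cz^{5/4}t^{-5/8}$,
\[
 r^2\sum G_i\le C\sigma z^2+Cz^{5/4}\,t^{-5/8}|\cM| .
\]

Finally, put $r_j=2^j/\sqrt t$ for $j\ge0$. By \eq{eq:H}, $\sum_iH_i(r_j)\le2tr_j\eta^2+|\cM_j|$ with $\|\cM_j\|_2\le C\eta\sqrt t$. For given $x$, take the least $j$ with $r\le r_j$. Then $2^j\le2(1+z)$, and the monotonicity of $H_i$ gives
\[
 r\sum_iH_i(r)\le C\eta^2(1+z)^2+C(1+z)^{5/4}\,t^{-1/2}\sum_{j\ge0}2^{-j/4}|\cM_j| .
\]
The lemma follows with $U=Ct^{-5/8}|\cM|+Cc^{-2}t^{-1/2}\sum_j2^{-j/4}|\cM_j|$.
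\end{proof}

The second lemma shows that a perturbation of this form preserves the concentration of the posterior.

\begin{lma}\label{lma:loc}
There are a constant $a_0>0$ and a random variable $\zeta\ge1$, with moments of every order bounded uniformly in $t$, with the following property. If a probability $\nu\propto e^f\pi_t$ satisfies $|f|\le a_0(1+z)^2+A^2$, then $\int z^2d\nu\le C(\zeta^2+A^2)$.
\end{lma}

\begin{proof}
Let $Z=t^{-1/2}\sum_i\psi(Y_i)$, and let $Z'$ be the centered and normalized sum of the Hilbert--Schmidt operators $(\psi\otimes\psi/w^2)(Y_i)$. Put
\[
 \zeta=1+|Z|+\|Z'\|_{HS}+\Bigl(t^{-1}\sum_iw(Y_i)^4\Bigr)^{1/2}.
\]
Its moments are bounded by the Marcinkiewicz--Zygmund inequality in Hilbert space and Minkowski's inequality.

By (A1) and Taylor's formula,
\[
 h_x-w^2h_x^2/2\le\log(1+h_x)\le h_x-h_x^2/(2w^2).
\]
The Cauchy--Schwarz inequality gives $E_*[h_x^2/w^2]\ge\chi^4/E_*[h_x^2w^2]\ge r^2/C$. The sum $\sum_i(h_x^2/w^2)(Y_i)$ differs from its mean by at most $\sqrt t\,r^2\|Z'\|_{HS}\le C\zeta z$. Hence, for some $a_0>0$, the log likelihood ratio $\ell_t=\sum_i\log(1+h_x(Y_i))$ satisfies
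\[
 \ell_t\le C\zeta z-4a_0z^2\le C\zeta^2-3a_0z^2\ \text{ on }\cX,\qquad
 \ell_t\ge-2\zeta^2\ \text{ on }\{z\le1\}.
\]
It follows that $\ell_t+f\le C(\zeta^2+A^2)-a_0z^2$ everywhere, and $\ell_t+f\ge-C(\zeta^2+A^2)$ on $\{z\le1\}$. Since $\nu\propto e^{\ell_t+f}\Pi$, Jensen's inequality yields
\[
 \frac{a_0}2\int z^2d\nu\le\log\int e^{a_0z^2/2}d\nu
 \le C(\zeta^2+A^2)+\log\frac{\int e^{-a_0z^2/2}\,d\Pi}{\Pi(z\le1)} .
\]
By (A3), $\Pi(z\le j)\le Cj^M\Pi(z\le1)$ for $j\ge1$. In particular $\Pi(z\le1)>0$, and the last ratio is at most $C\sum_{j\ge1}j^Me^{-a_0(j-1)^2/2}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\sigma=\sigma_t\le\sigma_*$, since otherwise \eq{eq:main} holds with $C=1/\sigma_*$. If $\sigma_*$ is small, Lemma \ref{lma:acc} and Young's inequality give
\[
 |\cE|\le a_0(1+z)^2+C(U^{8/3}+V^2).
\]
Applying Lemma \ref{lma:loc} with $f=0$ and with $f=\cE$, we get
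\begin{equation}\label{eq:radius}
 \int z^2d\pi_t\le C\zeta^2,\qquad
 \Bigl(\int z^2d\hpi_t\Bigr)^{1/2}\le C(\zeta+U^{4/3}+V).
\end{equation}
The last expression has $L^{6/5}$ norm at most $C(1+\sigma b_t)$, because $\|U^{4/3}\|_{6/5}=\|U\|_{8/5}^{4/3}$. The same argument applies at every time $i\le t$, as $\sigma_i\le\sigma$.

Let $L=\max_{i\le t}\sqrt i\,\|\rho_i\|_{6/5}$, which is finite because $\rho_i\le C$. We have $b_i\le2L$ for $i\le t$, and $\rho_{i+1}\le\int r\,d\hpi_i$. Therefore
\[
 L\le C'(1+\sigma L)
\]
with a constant $C'$ independent of $t$. Taking $\sigma_*\le1/(2C')$ gives $L\le2C'$. This proves \eq{eq:contract}, and it shows that $\|U+V\|_{6/5}\le C\sigma$.

If $\int e^\cE d\pi_t\le1$, then $\|\hpi_t-\pi_t\|_\TV\le\int(1-e^\cE)_+d\pi_t\le\int|\cE|\,d\pi_t$. Otherwise $\int e^{-\cE}d\hpi_t\le1$, and the same bound holds with $\hpi_t$ in place of $\pi_t$. On the event $U+V\le1$, Lemma \ref{lma:acc} and \eq{eq:radius} thus give
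\[
 \|\hpi_t-\pi_t\|_\TV\le C(\sigma+U+V)\zeta^2 .
\]
Off this event the inequality is trivial. H\"older's inequality with exponents $6/5$ and $6$ proves \eq{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eta}]
The spectral theorem gives
\[
 \|(I-S_\pi)\Phi_\pi\|\le\sup_{\lambda\ge0}\frac{\delta\sqrt\lambda}{\lambda^2+\delta}\le\delta^{1/4}.
\]
Let $f\in\cH\otimes\cG$ and $b\in\cG$. The $Q_\pi$-centering of $\psi_\pi-f-b$ is $\psi_\pi-\Phi_\pi f$, and $Q_\pi\le wP_*$. Hence
\[
 \|e_\pi\|_{L^2(Q_\pi;\cG)}\le\|\psi_\pi-f-b\|_{L^2(wP_*;\cG)}+\delta^{1/4}\|f\|_{\cH\otimes\cG}.
\]
Every sequence of the bounded vectors $\theta_\pi$ has a weakly convergent subsequence. Along it $\psi_\pi$ converges pointwise, dominated by $w^2$. So $\{\psi_\pi\}$ is relatively compact in $L^2(wP_*;\cG)$. As $k$ is characteristic and $wP_*$ is finite, the functions $f+b$ are dense in this space. Finitely many of them therefore approximate all $\psi_\pi$ to any given accuracy, and we let $\delta\to0$.
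\end{proof}

From now on constants may depend on the model and the prior.

\begin{proof}[Proof of Proposition \ref{prop:models}]
In a regular model, $h_x(y)=\sum_j(x-x_*)_j\,g_j(x,y)$, where $g_j(x,y)$ is the average of $\partial_jh_\cdot(y)$ over the segment from $x_*$ to $x$. The Sobolev space $H^{m-1}$ on the cube has a bounded reproducing kernel $K$, and $g_j(\cdot,y)$ has norm at most $Cw(y)$ in it. Take $\psi(y)=(g_j(\cdot,y))_j$ and $\theta(x)=((x-x_*)_jK(\cdot,x))_j$, rescaled by a constant. Nonsingularity of $\cI$ near $x_*$, and continuity and identifiability away from it, give $\chi(x)\asymp|x-x_*|$. This proves (A2) and (A3).

For an analytic model, (A2) is a variant of Watanabe's standard form \cite{Watanabe}, and we give a direct proof. Let $O$ be the complex neighborhood, which we may take open and bounded. Fix $x_0\in\cX$. In the Noetherian local ring of holomorphic germs at $x_0$, let $\mathfrak a$ be the ideal generated by the functions $x\mapsto E_*[fh_x]$, $f\in L^2(P_*)$. Finitely many of these functions, $F_1,\ldots,F_q$, generate $\mathfrak a$, and $|F_j|\le C\chi$ on $\cX$.

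By Krull's theorem, $\mathfrak a=\bigcap_N(\mathfrak a+\mathfrak m^N)$, where $\mathfrak m$ is the maximal ideal. So $\mathfrak a$ is the common kernel of countably many linear functionals $\lambda$, each involving finitely many Taylor coefficients. For each of them and every $f$, we have $E_*[f\lambda(h_\cdot)]=\lambda(E_*[fh_\cdot])=0$. Hence the germ of $h_\cdot(y)$ lies in $\mathfrak a$ for almost every $y$.

Let $\mathcal B$ be the closed subspace of the Bergman space $A^2(O)$ formed by the functions with germ in $\mathfrak a$. Let $O_N\subset O$ be balls shrinking to $x_0$, and consider the Hilbert spaces
\[
 \Bigl\{(f,g_1,\ldots,g_q)\in\mathcal B\times A^2(O_N)^q\ \Big|\ f=\sum_jF_jg_j\text{ on }O_N\Bigr\}.
\]
Their projections to the first coordinate cover $\mathcal B$. By the Baire and open mapping theorems, one projection is onto and has a bounded linear right inverse. Thus $h_x(y)=\sum_jF_j(x)g_j(x,y)$ on some $O_N$, with $g_j$ measurable in $y$ and $\|g_j(\cdot,y)\|_{A^2(O_N)}\le Cw(y)$. Point evaluations are uniformly bounded on the ball of half the radius. Taking real parts gives (A2) for the points of $\cX$ in that ball. Finitely many such balls cover $\cX$. We take the direct sum of their spaces, and let $\theta(x)$ use the first ball that contains $x$.

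Finally, $\chi^2$ is real analytic near the cube and vanishes at $x_*$. If it vanishes identically, (A3) is trivial. Otherwise the volume of $\{x\in\cX\mid\chi^2\le u\}$ is of exact order $u^\lambda\log^j(1/u)$ as $u\to0$, for some $\lambda>0$ and $j\ge0$ \cite[Ch.~7]{Watanabe}. This implies (A3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Constants may now depend on $c$ and $\delta$. Translate so that $x_*=0$. Put $J=E_*[s\dot\ell^T]$, a symmetric matrix. Since $S_*^2\le S_*$, we have $B\le J$, and so $\cI-R=2J-B\ge B$. For a characteristic kernel $S_*$ is injective, which gives $B>0$.

Let $\Sigma_*$ be the covariance of $\phi$ under $P_*$. Put $g_*=g(\Sigma_*)$, $v_*=g_*(\phi-\mu(0))$, and $\dot\mu=E_*[\phi\,\dot\ell^T]$. Then $\mu(x)=\mu(0)+\dot\mu x+O(|x|^2)$, and
\[
 s=\dot\mu^*v_*,\qquad J=\dot\mu^*g_*\dot\mu,\qquad B=\dot\mu^*g_*\Sigma_*g_*\dot\mu .
\]

{\em Local expansion.}
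Let $\varrho_i=\int|x|^2d\hpi_{i-1}$. By \eq{eq:contract}, $\sqrt{i\varrho_i}$ is bounded in $L^{6/5}$. Since $\varrho_i\le C$, we get $E\varrho_i\le CE\varrho_i^{3/5}\le Ci^{-3/5}$, and so $\sum_{i\le t}E\varrho_i=o(\sqrt t)$. Also $\rho_i^2\le C\varrho_i$.

The vector $n_i=m_{\hpi_{i-1}}-\mu(0)$ is $O(\rho_i)$ and equals $\dot\mu\wh x_{i-1}+O(\varrho_i)$. We have $\Sigma_{\hpi_{i-1}}=\Sigma_*+O(\rho_i)$, and therefore $v_i=v_*(Y_i)+O(\rho_i)$. Write $\nu_x=\mu(x)-\mu(0)$. The $i$th update uses $u_i(x)=\la\nu_x-n_i,v_i\ra$. As $F'(b)=1-b+O(b^2)$ on the whole line,
\[
 F(u_i(x))-F(u_i(0))=\la\nu_x,\xi_i\ra-\tfrac12\la\nu_x,v_i\ra^2+O(|x|^3+|x|\varrho_i),
\]
where $\xi_i=(1+\la n_i,v_i\ra)v_i$. The difference $\xi_i-v_*(Y_i)$ is $O(\rho_i)$. Its conditional mean is
\[
 -(g_*-g_*\Sigma_*g_*)\,\dot\mu\,\wh x_{i-1}+O(\varrho_i),
\]
and the martingale part of its sum is $o_p(\sqrt t)$. Summing over $i$, we obtain, uniformly for $h$ in bounded subsets of $\R^p$,
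\[
 \log\frac{(d\hpi_t/d\Pi)(h/\sqrt t)}{(d\hpi_t/d\Pi)(0)}=h^TZ_t-\tfrac12h^TBh+o_p(1),
\]
where
\[
 Z_t=t^{-1/2}\Bigl\{\sum_{i=1}^ts(Y_i)-(J-B)\sum_{i=1}^{t-1}\wh x_i\Bigr\}
\]
is bounded in $L^{6/5}$.

Under $\hpi_t$, the variable $\sqrt t\,x$ has second moment $O_p(1)$. Together with the expansion and the continuity of the prior density, this shows that its law is within $o_p(1)$ of $N(B^{-1}Z_t,B^{-1})$ in total variation. The bound on the second moment also gives $\sqrt t\,\wh x_t=B^{-1}Z_t+o_p(1)$. This proves (i).

{\em The center.}
The last remainder is bounded in $L^{6/5}$, so it tends to zero in $L^1$. With $K=B^{-1}(J-B)$, we have
\[
 t\wh x_t=B^{-1}\sum_{i=1}^ts(Y_i)-K\sum_{i=1}^{t-1}\wh x_i+q_t,\qquad E|q_t|=o(\sqrt t).
\]
This is a perturbed linear stochastic approximation scheme (cf.\ \cite{Fabian}), which we solve directly. The matrix $K$ is self-adjoint and nonnegative for the inner product given by $B$. Hence $I-K/t$ is a contraction in that norm for large $t$.

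Let $\tilde x_t$ solve the equation with $q_t=0$, and put $D_t=\sum_{i=1}^t(\wh x_i-\tilde x_i)$. Then $D_t=(I-K/t)D_{t-1}+q_t/t$, so $E|D_t|=o(\sqrt t)$. It follows that $t(\wh x_t-\tilde x_t)=q_t-KD_{t-1}=o_p(\sqrt t)$. Moreover,
\[
 t\tilde x_t=\sum_{i=1}^t\Bigl\{\prod_{j=i}^{t-1}(I-K/j)\Bigr\}B^{-1}s(Y_i).
\]
The products are bounded. They differ from $(i/t)^K$ by $o(1)$, uniformly when $i/t$ is bounded away from zero. Thus
\[
 \sqrt t\,\wh x_t=t^{-1/2}\sum_{i=1}^t(i/t)^KB^{-1}s(Y_i)+o_p(1).
\]
Let $K'=B^{-1/2}(J-B)B^{-1/2}$. By Lindeberg's theorem the limit is centered normal, with covariance
\[
 B^{-1/2}\int_0^1u^{2K'}du\;B^{-1/2}=B^{-1/2}(I+2K')^{-1}B^{-1/2}=(2J-B)^{-1}.
\]
This proves (ii).

{\em The lower bound.}
By the classical Bernstein--von Mises theorem \cite[Thm.~10.1]{vdV}, the law of $\sqrt t\,x$ under $\pi_t$ is within $o_p(1)$ of $N(Z^0_t,\cI^{-1})$, where $Z_t^0=\cI^{-1}t^{-1/2}\sum_i\dot\ell(Y_i)$. The pair $(\sqrt t\,\wh x_t,Z^0_t)$ has a joint normal limit, with cross-covariance $(I+K)^{-1}B^{-1}J\cI^{-1}=\cI^{-1}$. So $\cI^{1/2}(\sqrt t\,\wh x_t-Z_t^0)$ tends to a centered normal vector $\xi$ with covariance
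\[
 \cI^{1/2}(\cI-R)^{-1}\cI^{1/2}-I\ \ge\ \cI^{-1/2}R\,\cI^{-1/2}.
\]
A half-space whose boundary passes through $a$ shows that
\[
 \|N(a,B^{-1})-N(a',\cI^{-1})\|_\TV\ge P\bigl(0\le N(0,1)\le|\cI^{1/2}(a-a')|\bigr).
\]
Since $E|\xi|^4\le3(E|\xi|^2)^2$, the Paley--Zygmund inequality gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sim}]
The maps $\mu$ and $\Gamma$ extend to bounded holomorphic maps near the cube, with values in the complexifications of $\cH$ and $\cH\otimes\cH$. Their expansions in orthonormal Legendre polynomials, truncated at degree $m$, thus have uniform error at most $Ce^{-am}$ for some $a>0$. Each of the $m^p$ coefficients is estimated without bias and with mean square error at most $1/n$. Also $K_m(x,x)\le m^{2p}$. By the Cauchy--Schwarz inequality,
\[
 E\eps\le C(m^{3p/2}n^{-1/2}+e^{-am})\le C(\log^{3p}n/n)^{1/2}.
\]
Hence $\sqrt{N_n}\,E\eps\to0$. Choose $\delta_n\to0$ so slowly that $\sqrt{N_n}\,E\eps/\delta_n\to0$. Then choose $c_n\to0$ so slowly that $E\sigma_{N_n}\to0$, which is possible by Proposition \ref{prop:eta}. Theorem \ref{thm:main}, applied conditionally on the training pairs, proves the first claim.

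For the second, compare $b=0$ with $b=n^{-1/2}$. The observations have the same law in both cases. The laws of the training pairs have Kullback--Leibler divergence $1/2$, so they can be coupled to agree with probability at least $1/2$, independently of the observations. The exact posteriors are $N(\bar Y-b,1/n)$ restricted to $[0,1]$. Their distance tends to $P(|N(0,1)|\le1/2)>0.38$. By the triangle inequality, any procedure has expected error at least $0.09$ in one of the two cases when $n$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The factor in \eq{eq:uncentered} depends on $\pi$ only through its mean $q$. Denote it by $f_q(x,y)$. We have $f_q(x,\cdot)=S(dP_x/dP_q)$, where now $S=T^2(T^2+\delta I)^{-1}$ and $T$ is the uncentered integral operator of $k$ on $L^2(P_q)$. Since $T$ is invertible, $f_q(x,y)\to P_x(y)/P_q(y)$ in $C^2$ as a function of $(x,q)$ when $\delta\to0$.

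Let $D(x,q)=E_*[\partial_x\log f_q(x,\cdot)]$. For small $\delta$ we thus have $f_q>0$, $\partial_x^2\log f_q\le-1$, and $|\partial_qD|\le1/2$. The function $D(x,x)$ is close to $1/(2x)-1/(2-2x)$, so it has a zero $x_\delta\in(1/4,3/4)$.

We check that $x_\delta\ne1/2$. At $q=1/2$, the operator $T$ is half the Gram matrix $G_Y$ of the two points, which has distinct eigenvalues. Hence $S=\alpha I+\beta G_Y$ with $\beta>0$. In the orthonormal basis $\{1,2y-1\}$, the entries of $S$ satisfy $S_{12}=-\beta/4$ and $S_{11}-S_{22}=\beta$. As $dP_x/dP_{1/2}=1+(2x-1)(2y-1)$,
\[
 D(\tfrac12,\tfrac12)=\frac{S_{12}+S_{22}}{S_{11}+S_{12}}+\frac{S_{12}-S_{22}}{S_{11}-S_{12}}
 =\frac{2S_{12}(S_{11}-S_{22})}{S_{11}^2-S_{12}^2}\ne0 .
\]

Let $q_t$ be the mean of the $t$th iterate, and let $L=\limsup|q_t-x_\delta|$. The log density of this iterate, divided by $t$, has second derivative at most $-1$. By the strong law for bounded martingale differences, its first derivative at $x_\delta$ is almost surely
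\[
 t^{-1}\sum_{i<t}D(x_\delta,q_i)+o(1),
\]
which has modulus at most $L/2+o(1)$. The mode is therefore within $L/2+o(1)$ of $x_\delta$. By strong concavity the iterate concentrates within $O(t^{-1/2})$ of its mode. Hence $L\le L/2$, so $L=0$ and the iterates converge to the point mass at $x_\delta$. The exact posterior converges to the point mass at $1/2$.
\end{proof}

\begin{thebibliography}{19}

\bibitem{Anderson}
T.W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem{vBE}
B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{Berk}
R.H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, 37:51--58, 1966.

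\bibitem{Cantelobre}
T. Cantelobre, C. Ciliberto, B. Guedj, and A. Rudi. Closed-form filtering for non-linear systems. Preprint, 2024.

\bibitem{Carrasco}
M. Carrasco, M. Chernov, J.-P. Florens, and E. Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{J. Econometrics}, 140:529--573, 2007.

\bibitem{Fabian}
V. Fabian. On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.}, 39:1327--1332, 1968.

\bibitem{Frazier}
D.T. Frazier, R. Kelly, C. Drovandi, and D.J. Warne. The statistical accuracy of simulation-based Bayesian inference. arXiv:2411.12068, 2024.

\bibitem{FBJ}
K. Fukumizu, F.R. Bach, and M.I. Jordan. Kernel dimension reduction in regression. \emph{Ann. Statist.}, 37:1871--1905, 2009.

\bibitem{FSG}
K. Fukumizu, L. Song, and A. Gretton. Kernel Bayes' rule. arXiv:1009.5736, 2010.

\bibitem{Gebhardt}
G.H.W. Gebhardt, A. Kupcsik, and G. Neumann. The kernel Kalman rule. \emph{Machine Learning}, 108:2113--2157, 2019.

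\bibitem{Kanagawa}
M. Kanagawa, Y. Nishiyama, A. Gretton, and K. Fukumizu. Filtering with state-observation examples via kernel Monte Carlo filter. \emph{Neural Computation}, 28:382--444, 2016.

\bibitem{Klebanov}
I. Klebanov, I. Schuster, and T.J. Sullivan. A rigorous theory of conditional mean embeddings. \emph{SIAM J. Math. Data Sci.}, 2:583--606, 2020.

\bibitem{Lee}
J. Lee, J. Choi, and M. Chae. Online Bernstein--von Mises theorem. arXiv:2504.05661, 2025.

\bibitem{LeGland}
F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14:144--187, 2004.

\bibitem{Li}
Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711, 2022.

\bibitem{McLeish}
D.L. McLeish and C.G. Small. A projected likelihood function for semiparametric models. \emph{Biometrika}, 79:93--102, 1992.

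\bibitem{vdV}
A.W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Watanabe}
S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{Xu}
L. Xu, Y. Chen, A. Doucet, and A. Gretton. Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474, 2022.

\end{thebibliography}
\end{document}
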